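# Agnostic Learning of Halfspaces in Heavy-Tailed Data at Nearly the Gaussian Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An agnostic learner must predict almost as well as the best halfspace, with no assumption on the labels. For Gaussian inputs in $\mathbb R^d$, excess error $\varepsilon$ can be reached in time $d^{O(1/\varepsilon^2)}$, and statistical query lower bounds match this exponent. How much more does the task cost when the inputs follow a Cauchy or Pareto law, under which polynomials cannot approximate halfspaces? We show that it costs at most a logarithmic factor in the exponent. For every unknown density of the form $V^{-(d+\nu)}$, with $V$ convex and $\nu>0$, we learn halfspaces in time $\mathrm{poly}(1/\nu)\,d^{O(\log(1/\varepsilon)/\varepsilon^2)}$, provided $d$ exceeds a polynomial in $1/\varepsilon$ and $\log(1/\nu)$. These are all the $s$-concave densities with $s>-1/d$, and they need not have a mean. The bound is new even for log-concave inputs, and the method extends to arbitrary functions of $k$ halfspaces. At the boundary $s=-1/d$ we prove a superpolynomial statistical query lower bound for constant $\varepsilon$.

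## 1 Introduction

We study linear classification with arbitrary labels and heavy-tailed inputs. Such inputs are common: asset returns, insurance losses and network loads are often modeled by multivariate Student or Pareto laws. The goal is a classifier whose error exceeds that of the best halfspace by at most $\varepsilon$. Heavy tails have no effect on the worst-case sample complexity of this task, so the question is computational.

Two lines of work bear on it. The first uses $L_1$ polynomial regression (Kalai et al., 2008), which attains error $\mathrm{opt}+\varepsilon$. For Gaussian inputs, degree $O(1/\varepsilon^2)$ suffices. For general log-concave inputs, the known degree bounds are exponential in a power of $1/\varepsilon$ (Kane et al., 2013). For slightly heavier tails, no degree suffices. Bun and Steinke (2015) proved this, and asked whether other features allow halfspaces to be learned in that regime.

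The second line works with $s$-concave distributions, the standard heavy-tailed extension of the log-concave class. Balcan and Zhang (2017) learn origin-centered halfspaces under isotropic $s$-concave distributions with $s\ge-1/(2d+3)$. Their error is a multiple of $\mathrm{opt}$, and their range of $s$ forces more than $d$ moments to be finite.

We answer the question of Bun and Steinke for the $s$-concave family, and determine the exponent of the running time up to a logarithm. Our contributions are as follows.

1. For every $s>-1/d$, we learn halfspaces to error $\mathrm{opt}+\varepsilon$ with exponent $O(\varepsilon^{-2}\log(1/\varepsilon))$. The exponent does not depend on the tails, and we assume no isotropy or conditioning. Statistical query algorithms need exponent $\Omega(\varepsilon^{-2})$ already for the Gaussian (Diakonikolas et al., 2021).
2. The same algorithm learns arbitrary Boolean functions of $k$ halfspaces with exponent $O(k^3\varepsilon^{-2}\log(k/\varepsilon))$.
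3. At $s=-1/d$, no statistical query algorithm has polynomial complexity, even when the input distribution is known and $\varepsilon$ is constant.

The algorithm has two parts. First, a heavy-tailed input is a log-concave vector divided by a hidden scale. We learn a norm that reveals this scale, and split the data into shells on which the directions behave like log-concave data. Second, we move the points of each shell so that their high moments become subgaussian while every linear function changes very little. Polynomial regression is then applied to the moved points.

**Related Work.** Exponents polynomial in $1/\varepsilon$ are known for product distributions in a known basis (Blais et al., 2010), and for anti-concentrated distributions with tails strictly lighter than exponential (Chandrasekaran et al., 2024). Neither class contains all log-concave laws. Recent algorithms for log-concave inputs reach error $O(\mathrm{opt})+\varepsilon$ (Diakonikolas, Kane and Ma, 2026; Zheng, 2026), a weaker guarantee than the one studied here.

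Several of our tools come from earlier work.

- The perspective construction is familiar in convex geometry (Bobkov, 2010; Fradelizi et al., 2016).
- Radial isotropic position (Forster, 2002) is used for learning halfspaces by Diakonikolas, Tzamos and Kane (2023).
- Our moment constraint is the sum-of-squares relaxation of Kothari et al. (2018) and Hopkins and Li (2018). Diakonikolas et al. (2025) verify this relaxation for subgaussian laws by comparison with a Gaussian.
- The completion of a martingale to a Gaussian appears in Eldan and Lehec (2014).
- Band-limited smoothing followed by Taylor expansion is the method of Diakonikolas, Kane and Nelson (2010).

We also use the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture.

## 2 Preliminary

**Agnostic Learning.** The learner receives independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. Put $n=d+1$ and $\bar x=(x,1)\in\mathbb R^n$. Let $\mathcal H_k$ be the class of functions
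$$f(x)=F\big(\operatorname{sign}\langle w_1,\bar x\rangle,\dots,\operatorname{sign}\langle w_k,\bar x\rangle\big),\qquad w_l\ne0,\quad F:\{\pm1\}^k\to\{\pm1\}.$$
We also regard $f$ as a function on $\mathbb R^n$ that is invariant under positive scaling. Write $\mathrm{err}(h)=\mathbb P(h(X)\ne Y)$ and $\mathrm{opt}=\inf_{f\in\mathcal H_k}\mathrm{err}(f)$. The learner may output any efficiently evaluable classifier. Running time counts operations on real numbers.

**Convex Measures.** For $s<0$, a density is $s$-concave if its $s$-th power is convex. The substitution $s=-1/(d+\nu)$ turns the condition $s>-1/d$ into $\nu>0$.

**Assumption 2.1.** $X$ has density proportional to $V^{-(d+\nu)}$, where $V:\mathbb R^d\to(0,\infty]$ is convex and $0<\nu\le1$.

The class grows as $\nu$ decreases, and it always contains the log-concave densities. Thus the restriction $\nu\le1$ loses nothing, and the learner only needs a lower bound on $\nu$. The function $V$ is unknown. Examples are the Student laws, with $V(x)=\sqrt{1+|x|^2}$, and the multivariate Pareto laws, with $V(x)=1+\sum_ix_i$ on the positive orthant. The class is closed under invertible affine maps and under conditioning on convex sets.

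We use the following known results.

**Fact 2.2** (Borell, 1975; Fradelizi, 1997; Carbery and Wright, 2001).

(a) Log-concavity is preserved by linear images, convolution, and conditioning on convex sets. Under Assumption 2.1, each coordinate of $X$ has a density whose power $-1/(1+\nu)$ is convex.

(b) If $\xi$ is a real log-concave variable with $\mathbb E\xi^2=1$, not necessarily centered, then $\mathbb P(|\xi|\le t)\le Ct$, $\mathbb E|\xi|\ge c$ and $\mathbb E\xi^4\le C$.

(c) The value of a log-concave density on $\mathbb R^n$ at its mean is at least $e^{-n}$ times its supremum.

**Fact 2.3** (KLS; Bizeul, Klartag and Lehec, 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan, 2026). If $Z$ is log-concave with covariance $\Sigma$, then $\operatorname{Var}\varphi(Z)\le C\|\Sigma\|\,\mathbb E|\nabla\varphi(Z)|^2$ for every locally Lipschitz $\varphi$.

As with any Poincaré inequality, it follows that $1$-Lipschitz functions satisfy
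$$\mathbb P\big(|\varphi(Z)-\mathbb E\varphi(Z)|>t\big)\le C\exp\big(-ct/\|\Sigma\|^{1/2}\big).$$

**Fact 2.4** (Diakonikolas, Tzamos and Kane, 2023, Theorem 1.5). Let $z_1,\dots,z_m\in\mathbb R^n$ be in linear general position, with $m\ge n$. A randomized algorithm with $\mathrm{poly}(m,n)$ operations finds, with high probability, an invertible $B$ such that
$$\frac1m\sum_i\frac{(Bz_i)(Bz_i)^\top}{|Bz_i|^2}\preceq\frac2nI .$$

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive universal constants that may change between occurrences. $G$ is a standard Gaussian vector, and $\operatorname{avg}$ is an average over the sample index $i$.

## 3 Learning under Convex Measures

### 3.1 The Hidden Scale

On the half-space $\{z=(y,t)\in\mathbb R^d\times\mathbb R:t>0\}$, define two probability densities
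$$\rho(y,t)\propto e^{-tV(y/t)},\qquad \pi(y,t)\propto t^{\nu-1}\rho(y,t). \tag{1}$$
We use the same letters for the corresponding measures. The perspective $tV(y/t)$ is convex, so $\rho$ is log-concave.

Write a random point of the half-space as $Z=T\bar X$. Under $\pi$, the pair $(X,T)$ has density proportional to $t^{d+\nu-1}e^{-tV(x)}$. Integrating out $t$ shows that $X$ has the law in Assumption 2.1. We may therefore attach to every example an unobserved scale $T$ such that $Z=T\bar X\sim\pi$. After multiplying $V$ by a constant, we may assume $\mathbb E_\rho T=1$.

Let $S=\mathbb E_\rho ZZ^\top$. Call an invertible matrix $B$ *balanced* if
$$\|BSB^\top\|\le \frac{C_0}{n}\operatorname{tr}(BSB^\top),$$
where $C_0$ is a large universal constant. The following procedure looks for such a matrix.

**Calibration.** Draw two inputs, and let $\hat I$ be the interval between their first coordinates. Draw $\lceil Cn^2/\nu\rceil$ more inputs, and keep those whose first coordinate lies in $\hat I$. Apply Fact 2.4 to the retained vectors $\bar x$. If this fails, return the identity.

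**Proposition 3.1 (Recovering the scale).** Suppose Assumption 2.1 holds and $n\ge C$.

1. Calibration returns a balanced matrix with probability at least $c\nu^2$.
2. If $B$ is balanced and $\operatorname{tr}(BSB^\top)=1$, then
$$\pi\Big(\big||BZ|-1\big|>2n^{-1/4}\Big)\le \frac{Cn}{\nu}\exp(-cn^{1/4}).$$

Thus the observable radius $|B\bar X|$ is close to $1/T$, and the observable direction $\bar X/|B\bar X|$ is close to $Z$. On a shell where the radius varies by a constant factor, the weight $t^{\nu-1}$ in (1) also varies by only a constant factor.

### 3.2 Surrogate Points and the Algorithm

Log-concave vectors can have exponential tails, which are still too heavy for approximation in degree $\mathrm{poly}(1/\varepsilon)$. The next result removes these tails by a perturbation that is small in every direction.

**Proposition 3.2 (Subgaussian surrogate).** Let $Z$ be log-concave with $\mathbb EZZ^\top=I$, and let $0<\gamma<1/2$. There is a vector $\tilde Z$, coupled with $Z$, such that
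$$\mathbb E(Z-\tilde Z)(Z-\tilde Z)^\top\preceq4\gamma^2I\qquad\text{and}\qquad \mathbb E\varphi(\tilde Z-\mathbb EZ)\le\mathbb E\varphi(\sigma G)$$
for every convex $\varphi\ge0$, where $\sigma^2=C\log(1/\gamma)$.

The coupling depends on the unknown density. We use it only to show that a convex program is feasible. For $0<\varepsilon<1/2$, set
$$\gamma=\frac{\varepsilon^2}{k^2},\quad K=C_1\log\frac1\gamma,\quad p=\Big\lceil\frac{C_2Kk^3}{\varepsilon^2}\Big\rceil,\quad \eta=\nu^2\varepsilon^2,\quad N=\big\lceil(n^p/\nu)^{C_3}\big\rceil, \tag{2}$$
where $C_1,C_2,C_3$ are large universal constants chosen in this order.

Let $\mathcal M$ be the set of fully symmetric tensors of order $2p$ on $\mathbb R^n$ whose $n^p\times n^p$ flattening is positive semidefinite with trace one. For $v=(v_1,\dots,v_m)\in(\mathbb R^n)^m$, define
$$\Psi(v)=\max_{M\in\mathcal M}\ \operatorname{avg}\,\langle M,v_i^{\otimes2p}\rangle .$$
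This function is convex, and it can be evaluated by semidefinite programming. Given points $u_1,\dots,u_m$, put $W=(\operatorname{avg}u_iu_i^\top)^{-1/2}$. We seek surrogate points $v_i$ with
$$\operatorname{avg}\,(Wu_i-v_i)(Wu_i-v_i)^\top\preceq\gamma^2I,\qquad \Psi(v)\le(Kp)^p. \tag{3}$$

**Proposition 3.3 (Approximation on a shell).** Let $\rho'$ be a log-concave probability density on $\mathbb R^n$, with $n\ge p$, and let $Q\le15\rho'$ be a probability measure. Let $Z_1,\dots,Z_m$ be i.i.d. from $Q$, with $m\ge n^{Cp}$. Put $u_i=\theta(Z_i)Z_i$ for a fixed function $\theta$ with values in $[1/2,2]$, and fix $f\in\mathcal H_k$. With probability at least $1-\varepsilon$, both of the following hold.

1. A solution of (3) exists and can be found in time $\mathrm{poly}(m)$.
2. For every solution $v$, some polynomial $q$ of degree less than $2p$ satisfies $\operatorname{avg}|f(u_i)-q(v_i)|\le C\varepsilon$.

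Surrogates are defined only at sample points. To classify a new input, we therefore add it to the sample before solving (3).

> **Algorithm 1 (one trial).**
>
> *Training.* Obtain $B$ by calibration. Draw $a\sim\mathrm{Unif}[0,1]$, $b\sim\mathrm{Unif}[-1,1]$, $N$ labeled examples and $N-1$ unlabeled inputs. Store all of these.
>
> *Prediction at $x$.*
> 1. Add $x$ to the unlabeled inputs, and list all $2N$ inputs $x_i$ in lexicographic order.
> 2. Put $r_i=|B\bar x_i|$ and $u_i=\bar x_i/r_i$. Assign point $i$ to shell $\lfloor a+\log r_i\rfloor$.
> 3. Solve (3) on every shell with at least $\eta N$ points. Drop the other shells, and those on which the solver finds no solution within its time bound.
> 4. Let $\mathcal L\subseteq\mathbb R^{2N}$ be the space of vectors that vanish on dropped shells and, on each remaining shell, are given by some polynomial of degree less than $2p$ in the $v_i$.
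> 5. By linear programming, find $\hat q\in\mathcal L$ minimizing $\sum_{i\text{ labeled}}|Y_i-\hat q_i|$. Return $\operatorname{sign}(\hat q_i-b)$ at the index $i$ of $x$.

The solvers in Steps 3 and 5 are deterministic, so the stored data define a deterministic classifier. The full learner runs independent trials and selects among them on a validation sample.

### 3.3 Non-asymptotic Analysis

**Theorem 3.4.** Suppose Assumption 2.1 holds. Let $k\ge1$ and $\varepsilon,\delta\in(0,1/2)$. There is
$$p=O\big(k^3\varepsilon^{-2}\log(k/\varepsilon)\big)$$
such that the following holds whenever $d\ge(p+\log(1/\nu))^C$. With probability at least $1-\delta$, the learner returns a classifier $h$ with
$$\mathrm{err}(h)\le\mathrm{opt}+\varepsilon .$$
The sample size, the running time and the time to evaluate $h$ are all $\mathrm{poly}(d^p,1/\nu,\log(1/\delta))$.

The tail parameter enters the running time only through a polynomial factor. It may therefore tend to zero with the dimension, as the case $k=1$ illustrates.

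**Corollary 3.5.** Let $d\ge(1/\varepsilon)^C$. Under every $s$-concave density with $s\ge-1/(d+1/d)$, halfspaces are agnostically learnable to error $\mathrm{opt}+\varepsilon$, with probability $0.99$, in time $d^{O(\log(1/\varepsilon)/\varepsilon^2)}$. In particular, this holds for all log-concave densities and all multivariate Cauchy laws.

**Remark 3.6.** When $d$ is below the threshold in Theorem 3.4, one can minimize the empirical error directly. Enumerate all $k$-tuples of halfspace patterns on $2^{O(k)}\mathrm{poly}(d/\varepsilon)$ examples, and take the majority label in each cell. At constant confidence this takes time $2^{\mathrm{poly}(k,1/\varepsilon,\log(1/\nu))}$. With this additive term, the theorem covers every dimension.

**Remark 3.7.** Fact 2.3 is recent. With the earlier bound of Klartag (2023), its constant $C$ becomes $C\log n$. Our proofs then give Theorem 3.4 with $p$ multiplied by $\log d$.

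## 4 The Boundary Case

Borell's class of convex measures also contains the densities $V^{-d}$, which correspond to $\nu=0$. Such a density can concentrate along unrelated directions at different scales, and this makes learning hard.

A statistical query (SQ) algorithm accesses the data only through expectations of functions $\psi(X,Y)\in[-1,1]$, each returned up to an additive tolerance.

**Theorem 4.1.** For every sufficiently large $d$ there is a $(-1/d)$-concave density $\mu$ on $\mathbb R^d$ with the following property. Suppose an SQ algorithm attains error at most $0.49$, with probability $2/3$, whenever $X\sim\mu$ and some halfspace has error at most $0.01$. Then it makes more than $L$ queries or uses tolerance below $1/L$, where
$$L=d^{\,c\log d/(\log\log d)^2}.$$

## 5 Conclusion

Throughout the range $s>-1/d$, agnostic learning of halfspaces has the Gaussian exponent up to a factor $\log(1/\varepsilon)$. At $s=-1/d$, polynomial complexity is impossible in the SQ model. The lower bounds concern that model, whereas our algorithm uses individual samples. Our classifier is not itself a halfspace, and Assumption 2.1 excludes some heavy-tailed laws, such as products of independent Cauchy variables. It remains open whether the logarithm can be removed, and what the best dependence on $k$ is.

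## A Proofs

### A.1 Recovering the Scale

We first check that $\rho$ in (1) can be normalized. Take a ball $D$ on which $V$ is bounded. If $V(x)=\lambda<1$, convexity gives $V=O(\lambda)$ on $(1-\lambda)x+\lambda D$. Hence $\int V^{-(d+\nu)}=\Omega(\lambda^{-\nu})$, with constants independent of $x$. It follows that $\inf V>0$. Therefore $\int e^{-tV(y/t)}\,dy\,dt=d!\int V^{-(d+1)}<\infty$.

Put $\kappa=\mathbb E_\rho T^{\nu-1}$, so that $d\pi/d\rho=T^{\nu-1}/\kappa$.

**Lemma A.1.** We have $1\le\kappa\le C/\nu$. For $0<t\le1$ and every event $E$,
$$\pi(T<t)\le Ct^\nu/\nu,\qquad \pi(T>1/t)\le t,\qquad \kappa\,\pi(E)\ge\rho(E)^2/4 .$$

*Proof.* Jensen's inequality gives $\kappa\ge1$. Since $\mathbb E_\rho T^2\ge1$, Fact 2.2(b) gives $\rho(T\le t)\le Ct$. Summing over dyadic intervals,
$$\mathbb E_\rho[T^{\nu-1};T<t]\le Ct^\nu\sum_{i\ge0}2^{-i\nu}\le Ct^\nu/\nu .$$
This bounds both $\kappa$ and the lower tail. The upper tail follows from Markov's inequality, because $d\pi/d\rho\le1$ on $\{T\ge1\}$. Finally, the set $E\cap\{T\le2/\rho(E)\}$ has $\rho$-measure at least $\rho(E)/2$, and on it $T^{\nu-1}\ge\rho(E)/2$. ∎

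**Lemma A.2.** Let $X_1$ be the first coordinate of $X$. There is an interval $I$ with $\rho(X_1\in I)\ge0.3$ and $\kappa\,\pi(X_1\in I)\le C$.

*Proof.* Let $g$ be the log-concave density of $(TX_1,T)$ under $\rho$, and put
$$\phi_j(x)=\int_0^\infty t^jg(tx,t)\,dt .$$
The density of $X_1$ is $\phi_1$ under $\rho$ and $\phi_\nu/\kappa$ under $\pi$. Under $\rho$, the vector $X$ satisfies Assumption 2.1 with parameter $1$. By Fact 2.2(a), $\phi_1^{-1/2}$ is convex, and the superlevel sets of $\phi_\nu$ are intervals. The argument for $\inf V>0$ shows that $\phi^*=\sup\phi_1$ is finite.

Choose $x_0$ with $\phi_1(x_0)\ge\phi^*/2$, and put $\ell=9/\phi^*$. The interval $\{\phi_1\ge\phi_1(x_0)/4\}$ is shorter than $\ell$. So $\phi_1^{-1/2}$ at least doubles between $x_0$ and $x_0\pm\ell$. By convexity,
$$\phi_1(x)\le\phi^*\ell^2/|x-x_0|^2\qquad\text{for }|x-x_0|\ge\ell .$$
Hence $I_0=[x_0-180\ell,x_0+180\ell]$ satisfies $\rho(X_1\in I_0)\ge0.9$.

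Let $e(x)=\mathbb E_\rho[T\mid X_1=x]=\phi_2(x)/\phi_1(x)$. The conditional Markov inequality gives $\rho(e(X_1)<c)\le2\rho(T<2c)\le0.1$ for small $c$. The function $t\mapsto g(tx,t)$ is log-concave, so Fact 2.2(b) gives $\phi_0\phi_2\le C\phi_1^2$. Whenever $e(x)\ge c$, we get
$$\phi_\nu(x)\le\phi_0(x)+\phi_1(x)\le(C/c+1)\phi_1(x)\le C'\phi^* .$$

Thus $I_0\cap\{\phi_\nu\le C'\phi^*\}$ has probability at least $0.8$ under $\rho$. It is a union of at most two intervals. Take $I$ to be the more probable one. Then $\int_I\phi_\nu\le360\ell\, C'\phi^*\le C$. ∎

**Proof of Proposition 3.1, part 1.** Divide $I$ into three consecutive intervals, each of $\rho$-probability at least $0.1$. By Lemma A.1, each has $\pi$-probability at least $c\nu$. With probability at least $c\nu^2$, the endpoints of $\hat I$ fall in the two outer intervals. Condition on such a choice. Then
$$\hat I\subseteq I,\qquad \rho(X_1\in\hat I)\ge0.1,\qquad \pi(X_1\in\hat I)\ge c\nu .$$
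By Lemmas A.1 and A.2, every event with $\rho(E)\ge0.95$ satisfies
$$\pi(E\mid X_1\in\hat I)\ge\frac{0.05^2/4}{\kappa\,\pi(X_1\in I)}\ge c. \tag{4}$$

For an invertible $B$ and a unit vector $w$, consider
$$E_{B,w}=\big\{z:\ |Bz|^2\le40\operatorname{tr}(BSB^\top),\ \ \langle w,Bz\rangle^2\ge c'\,w^\top BSB^\top w\big\}.$$
For small $c'$, Markov's inequality and Fact 2.2(b) give $\rho(E_{B,w})\ge0.95$. These sets are defined by two quadratic inequalities, so they form a class of VC dimension $O(n^2)$.

With probability at least $0.9$, calibration retains at least $Cn^2$ points. By (4) and uniform convergence, with probability at least $0.9$ every $E_{B,w}$ then contains a constant fraction of their lifts $Z_i$. The retained vectors are almost surely in general position, so Fact 2.4 applies.

Let $B$ be its output, and let $w$ be a top eigenvector of $BSB^\top$. Since $B\bar x_i/|B\bar x_i|=BZ_i/|BZ_i|$,
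$$\frac2n\ge\operatorname{avg}\frac{\langle w,BZ_i\rangle^2}{|BZ_i|^2}\ge c\,\frac{\|BSB^\top\|}{\operatorname{tr}(BSB^\top)} .$$
So $B$ is balanced. ∎

**Proof of Proposition 3.1, part 2.** For $j=1,2$, let $\Omega_j=\{z:||Bz|-1|>jn^{-1/4}\}$. Under $\rho$, the vector $BZ$ is log-concave, its covariance has norm at most $C_0/n$, and $\mathbb E|BZ|^2=1$. Fact 2.3 gives $\mathbb E_\rho|BZ|=1-O(1/n)$ and
$$\rho(\Omega_1)\le C\exp(-cn^{1/4}).$$

The ratio $d\pi/d\rho$ is unbounded near $t=0$, so we transfer this estimate one slice at a time. Put $\beta_j(t)=\int\rho(y,t)\mathbf 1_{\Omega_j}(y,t)\,dy$. Let $z_0=\mathbb E_\rho Z$. Its last coordinate is $1$, and $|Bz_0|\le1$.

For $0\le\lambda\le1/n$, put $z_\lambda=(1-\lambda)z+\lambda z_0$. Since $n\ge C$, the triangle inequality shows that $z\in\Omega_2$ implies $z_\lambda\in\Omega_1$. By Fact 2.2(c),
$$\rho(z_\lambda)\ge\rho(z)^{1-\lambda}\rho(z_0)^\lambda\ge e^{-\lambda n}\rho(z)\ge e^{-1}\rho(z).$$
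On a slice, the map $z\mapsto z_\lambda$ has Jacobian $(1-\lambda)^d\ge e^{-1}$. Therefore
$$\beta_2(t)\le e^2\beta_1\big(t+\lambda(1-t)\big).$$
Averaging over $\lambda\in[0,1/n]$ gives $\beta_2(t)\le2e^2n\,\rho(\Omega_1)$ for $t\le1/2$. As $\kappa\ge1$,
$$\pi(\Omega_2)\le\int_0^{1/2}t^{\nu-1}\beta_2(t)\,dt+2\rho(\Omega_2)\le\frac{Cn}\nu\,\rho(\Omega_1).\qquad∎$$

### A.2 Surrogate Points

**Proof of Proposition 3.2.** Let $Z'=Z+\gamma G$, with $G$ independent of $Z$, and write its density as $e^{-U}$. The function $U$ is smooth and convex, and
$$\nabla^2U(z)=\gamma^{-2}I-\gamma^{-4}\operatorname{Cov}(Z\mid Z'=z).$$
The higher derivatives of $U$ are multiples of the higher conditional cumulants. They are bounded in $z$, because the conditional laws are $\gamma^{-2}$-strongly log-concave.

Let $\mathsf B$ be a Brownian motion, and consider the stationary diffusion
$$dL_t=-\nabla U(L_t)\,dt+\sqrt2\,d\mathsf B_t,\qquad L_0\sim e^{-U}.$$
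Put $H_t(z)=\mathbb E[L_t\mid L_0=z]$. The drift is smooth with bounded derivatives, so $H$ is a classical solution of the backward Kolmogorov equation. By convexity of $U$, the distance between two solutions driven by the same Brownian motion never increases. Hence $H_t$ is $1$-Lipschitz. Itô's formula, applied to $H_{\tau-t}(L_t)$, gives
$$L_\tau-H_\tau(L_0)=\sqrt2\int_0^\tau J_t\,d\mathsf B_t=:\Delta,\qquad J_t=\nabla H_{\tau-t}(L_t),\quad\|J_t\|\le1 .$$

Since $L_\tau$ has the law of $Z'$, we may couple the diffusion with $(Z,Z')$ so that $L_\tau=Z'$. Define $\tilde Z=\mathbb EZ+\Delta$. Then $Z'-\tilde Z=H_\tau(L_0)-\mathbb EZ$, which has mean zero.

We have $\operatorname{Cov}Z'\preceq2I$, so Fact 2.3 gives the diffusion a spectral gap of at least $c$. For every unit $w$,
$$\mathbb E\langle w,Z'-\tilde Z\rangle^2\le e^{-2c\tau}\operatorname{Var}\langle w,Z'\rangle\le\gamma^2$$
once $\tau=C\log(1/\gamma)$. Together with $\mathbb E\langle w,Z-Z'\rangle^2=\gamma^2$, this proves the first claim.

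For the second, take an independent Brownian motion $\mathsf B'$ and set
$$\Delta'=\sqrt2\int_0^\tau(I-J_tJ_t^\top)^{1/2}\,d\mathsf B'_t .$$
By Lévy's characterization, $\Delta+\Delta'\sim N(0,2\tau I)$. Also $\mathbb E[\Delta'\mid L_0,\mathsf B]=0$. Jensen's inequality gives $\mathbb E\varphi(\Delta)\le\mathbb E\varphi(\Delta+\Delta')$, which is the claim with $\sigma^2=2\tau$. ∎

**Lemma A.3.** For $M\in\mathcal M$, put $\varphi_M(z)=\langle M,z^{\otimes2p}\rangle$.

1. $\varphi_M$ is convex, $0\le\varphi_M(z)\le|z|^{2p}$, $\|M\|_F\le1$, and $\mathbb E\varphi_M(G)=(2p-1)!!$.
2. $\operatorname{avg}\langle w,v_i\rangle^{2p}\le\Psi(v)$ for every unit $w$.
3. $\Psi(Av_1,\dots,Av_m)\le\|A\|^{2p}\Psi(v)$ for every $n\times n$ matrix $A$.

*Proof.* By symmetry of $M$, the second derivative of $\varphi_M$ in direction $h$ is
$$2p(2p-1)\big\langle M,(z^{\otimes(p-1)}\otimes h)^{\otimes2}\big\rangle\ge0 .$$
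The bounds on $\varphi_M$ and $\|M\|_F$ hold because the flattening is positive semidefinite with trace one. In Wick's formula for $\mathbb E\varphi_M(G)$, each of the $(2p-1)!!$ pairings contributes this trace.

Part 2 holds because $w^{\otimes2p}\in\mathcal M$.

For part 3, $\varphi_M(Az)=\langle M',z^{\otimes2p}\rangle$, where $M'$ is fully symmetric with flattening $(A^{\otimes p})^\top MA^{\otimes p}$. This matrix is positive semidefinite with trace at most $\|A\|^{2p}$. ∎

**Proof of Proposition 3.3.** An invertible linear change of coordinates preserves the form of $f$ and changes the vectors $Wu_i$ by a common orthogonal map. Program (3) is orthogonally invariant. We may therefore assume $\mathbb E_{\rho'}ZZ^\top=I$.

We repeatedly use Chebyshev's inequality for i.i.d. tensors $A_i$:
$$\mathbb P\big(\|\operatorname{avg}A_i-\mathbb EA_1\|_F>t\big)\le\frac{\mathbb E\|A_1\|_F^2}{mt^2}. \tag{5}$$
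There are four applications. In each, $\mathbb E\|A_1\|_F^2/t^2\le n^{O(p)}$. Since $n\ge p$ and $m\ge n^{Cp}$, each fails with probability at most $\varepsilon/4$.

*Whitening.* By Fact 2.2(b) and $Q\le15\rho'$, every unit $w$ satisfies
$$\mathbb P\big(|\langle w,u_1\rangle|\le t\big)\le Ct,\qquad \mathbb E\langle w,u_1\rangle^4\le C. \tag{6}$$
Hence $cI\preceq\mathbb Eu_1u_1^\top\preceq CI$. Applying (5) to $u_iu_i^\top$ gives $\|W\|,\|W^{-1}\|\le C$.

*Feasibility.* Apply Proposition 3.2 to $\rho'$ with parameter $\gamma_0=c\gamma$. Independently for each $i$, draw $\tilde Z_i$ given $Z_i$ from the conditional law of that coupling. Replacing $\rho'$ by $Q$ multiplies the expectation of a nonnegative function of $(Z,\tilde Z)$ by at most $15$.

Put $\tilde u_i=\theta(Z_i)\tilde Z_i$. Using $|\mathbb E_{\rho'}Z|\le1$, Proposition 3.2 and Lemma A.3, we obtain
$$\mathbb E(u_1-\tilde u_1)(u_1-\tilde u_1)^\top\preceq C\gamma_0^2I,$$
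$$\mathbb E\varphi_M(\tilde u_1)\le15\cdot4^{2p}\big(1+\sigma^{2p}(2p-1)!!\big)\le(C\sigma^2p)^p\qquad\text{for all }M\in\mathcal M .$$
The same comparison, with $\varphi(z)=|z|^{4p}$, gives $\mathbb E|\tilde u_1|^{4p}\le(C\sigma^2n)^{2p}$.

Apply (5) to $(u_i-\tilde u_i)(u_i-\tilde u_i)^\top$ with $t=\gamma_0^2$, and to $\tilde u_i^{\otimes2p}$ with $t=1$. Since $\|M\|_F\le1$, the latter bound controls all $M\in\mathcal M$ at once. Take $c$ small and $C_1$ large. By Lemma A.3(3), the points $v_i=W\tilde u_i$ then satisfy
$$\big\|\operatorname{avg}(Wu_i-v_i)(Wu_i-v_i)^\top\big\|^{1/2}\le\gamma/2,\qquad \Psi(v)^{1/(2p)}\le\sqrt{Kp}/2 .$$

Both left-hand sides are convex in $v$ and $1$-Lipschitz for the norm $\max_i|v_i|$. For the second, note that $\Psi$ is convex, even and homogeneous, so $\Psi^{1/(2p)}$ is a seminorm. The feasible set of (3) therefore contains a Euclidean ball of radius $\gamma/2$. By the first constraint, it lies in the ball of radius $2\sqrt{mn}$ about the origin. An eigenvalue computation and a semidefinite program of size $n^{O(p)}$ provide a weak separation oracle. The ellipsoid method finds a solution in time $\mathrm{poly}(m)$, which proves part 1.

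*Approximation.* Let $v$ be any solution, and put $\hat u_i=W^{-1}v_i$. For every unit $w$,
$$\operatorname{avg}\langle w,u_i-\hat u_i\rangle^2\le C\gamma^2,\qquad \operatorname{avg}\langle w,\hat u_i\rangle^{2p}\le(CKp)^p. \tag{7}$$
Normalize the vectors $w_1,\dots,w_k$ defining $f$. Let $\Pi$ be a $k\times n$ matrix with orthonormal rows whose row space contains them, and write $f(z)=f_0(\Pi z)$.

Let $\xi\in\mathbb R^k$ have i.i.d. coordinates with density proportional to $(\sin(t/4)/t)^4$. This density is symmetric and has finite variance, and its Fourier transform is supported in $[-1,1]$. Put
$$R=k/\varepsilon,\qquad g(x)=\mathbb Ef_0(x+\xi/R).$$
Then $|g|\le1$, and the spectrum of $g$ lies in $[-R,R]^k$. Bernstein's inequality gives $\|\partial^\alpha g\|_\infty\le R^{|\alpha|}$. Hence
$$|D^jg(x)[h,\dots,h]|\le(R\sqrt k\,|h|)^j. \tag{8}$$
Let $q_0$ be the Taylor polynomial of $g$ at zero of degree $2p-1$. We bound three errors.

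First, adding $\xi/R$ can change $f_0(\Pi u_1)$ only if it changes one of the $k$ signs. By (6),
$$\mathbb E|f(u_1)-g(\Pi u_1)|\le2\sum_{l=1}^k\mathbb P\big(|\langle w_l,u_1\rangle|\le|\langle\Pi w_l,\xi\rangle|/R\big)\le Ck/R=C\varepsilon .$$
By (5) with $t=\varepsilon$, the sample average is also at most $C\varepsilon$. This event does not involve $v$.

Second, (7) and (8) give
$$\operatorname{avg}|g(\Pi u_i)-g(\Pi\hat u_i)|\le R\sqrt k\cdot C\sqrt k\,\gamma=C\varepsilon .$$

Third, let $G$ be standard Gaussian in $\mathbb R^k$. Since $k\le p$, we have $\mathbb E|G|^{2p}\le(3p)^p$. Also $(2p-1)!!\ge(p/e)^p$. By (7),
$$\operatorname{avg}|\Pi\hat u_i|^{2p}=\frac{\mathbb E_G\operatorname{avg}\langle\Pi^\top G,\hat u_i\rangle^{2p}}{(2p-1)!!}\le(CKp)^p .$$
Taylor's theorem, (8) and $(2p)!\ge(2p/e)^{2p}$ now give
$$\operatorname{avg}|g(\Pi\hat u_i)-q_0(\Pi\hat u_i)|\le\frac{(R^2k)^p(CKp)^p}{(2p)!}\le\Big(\frac{CKk^3}{\varepsilon^2p}\Big)^p\le2^{-p}\le\varepsilon,$$
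provided $C_2$ is large. The polynomial $q(v)=q_0(\Pi W^{-1}v)$ proves part 2. ∎

### A.3 Non-asymptotic Analysis

**Lemma A.4.** Assume $d\ge(p+\log(1/\nu))^C$. Fix a balanced $B$ and $f\in\mathcal H_k$. Construct $\mathcal L$ from $2N$ i.i.d. inputs as in Algorithm 1. Then
$$\mathbb E\min_{q\in\mathcal L}\frac1{2N}\sum_{i=1}^{2N}|f(x_i)-q_i|\le C\varepsilon .$$

*Proof.* Rescaling $B$ shifts all $\log r_i$ by a constant and leaves the whitened points unchanged. Since $a$ is uniform modulo one, we may assume $\operatorname{tr}(BSB^\top)=1$.

Let $\mathcal G=\{||BZ|-1|\le2n^{-1/4}\}$ and $\omega=4n^{-1/4}$. The assumption on $d$ and Proposition 3.1 give
$$\omega\le\varepsilon,\qquad \pi(\mathcal G^c)\le\varepsilon/N .$$
We have $r=|BZ|/T$ and $u=Z/|BZ|$. On $\mathcal G$, we have $|\log r+\log T|\le\omega$ and $1/|BZ|\in[1/2,2]$. For $j\in\mathbb Z$, define
$$A_j=\mathcal G\cap\{\lfloor a+\log r\rfloor=j\},\qquad E_j=\{j-\omega\le a-\log T\le j+1+\omega\}.$$
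Then $A_j\subseteq E_j$, and $E_j$ is a convex slab. Call $j$ *regular* if $\pi(A_j)\ge\pi(E_j)/2$ and $\pi(A_j)\ge\eta$.

*Irregular shells have little mass.* The indices violating the first condition have total mass
$$\sum_{j:\ \pi(A_j)<\pi(E_j)/2}\pi(A_j)\le\sum_j\big(\pi(E_j)-\pi(A_j)\big).$$
On average over $a$, each point lies in $1+2\omega$ of the slabs. So the right-hand side has expectation $2\omega+\pi(\mathcal G^c)\le3\varepsilon$.

By Lemma A.1, $T\in[(\nu\varepsilon)^{1/\nu},1/\varepsilon]$ outside an event of probability $C\varepsilon$. At most $C/(\nu^2\varepsilon)$ slabs meet this range. The indices violating the second condition therefore have total mass at most $C\varepsilon+C\eta/(\nu^2\varepsilon)\le C\varepsilon$.

*Regular shells are well approximated.* On $E_j$, the weight $T^{\nu-1}$ varies by a factor of at most $e^{1+2\omega}\le e^2$. For regular $j$, this gives
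$$\pi(\cdot\mid A_j)\le2\pi(\cdot\mid E_j)\le2e^2\rho(\cdot\mid E_j)\le15\,\rho(\cdot\mid E_j),$$
and $\rho(\cdot\mid E_j)$ is log-concave.

Condition on $a$ and on which of the sets $A_j$ or $\mathcal G^c$ contains each lifted input, in the order the inputs were drawn. The points in $A_j$ are then i.i.d. from $\pi(\cdot\mid A_j)$. Suppose no point lies in $\mathcal G^c$, which has probability at least $1-2\varepsilon$. Then shell $j$ consists exactly of the points in $A_j$. Since $\eta N\ge n^{Cp}$, Proposition 3.3 applies to every regular shell with at least $\eta N$ points.

Define $q$ by the polynomial of Proposition 3.3 on each such shell where its conclusions hold. Put $q=0$ elsewhere, at a cost of one per point. Each regular shell with at least $\eta N$ points has conditional expected cost at most $C\varepsilon$ per point.

By Chebyshev's inequality, a regular shell has fewer than $\eta N$ points with probability at most $2/(\eta N)\le\varepsilon$. In that case it holds at most a $\pi(A_j)$ fraction of the sample. Summing these contributions with those of the irregular shells proves the lemma. ∎

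**Proof of Theorem 3.4.** Fix $f\in\mathcal H_k$ with $\mathrm{err}(f)\le\mathrm{opt}+\varepsilon$, and condition on a balanced $B$. Evaluate the classifier $h$ of one trial at a fresh random input. The $2N$ inputs in Algorithm 1 are then i.i.d., and we attach hidden labels to the $N$ unlabeled ones.

Let $e_{\rm lab}$ and $e_{\rm unl}$ be the error rates of the predictions $\operatorname{sign}(\hat q_i-b)$ on the labeled and unlabeled points. The algorithm treats the unlabeled inputs symmetrically, so
$$\mathbb E\,\mathrm{err}(h)=\mathbb E\,e_{\rm unl}.$$

For real $q$ and $y\in\{\pm1\}$, we have $\mathbb P_b(\operatorname{sign}(q-b)\ne y)\le|q-y|/2$. By optimality of $\hat q$ and Lemma A.4,
$$\mathbb E\,e_{\rm lab}\le\mathbb E\,\frac1{2N}\sum_{i\text{ labeled}}|Y_i-f(x_i)|+\mathbb E\min_{q\in\mathcal L}\frac1{2N}\sum_{i=1}^{2N}|f(x_i)-q_i|\le\mathrm{opt}+C\varepsilon .$$

Now condition on $a$ and on the unordered set of $2N$ input–label pairs. This fixes $\mathcal L$, and the labeled half is a uniformly random subset. At most $2/\eta$ shells are kept, so $\dim\mathcal L\le D:=\lceil 2n^{2p}/\eta\rceil$.

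By Sauer's lemma, the vectors $\operatorname{sign}(q-b)$ with $q\in\mathcal L$ and $b\in\mathbb R$ take at most $(2N+1)^{D+1}$ values. Hoeffding's inequality for sampling without replacement and a union bound give
$$\mathbb E|e_{\rm unl}-e_{\rm lab}|\le C\sqrt{D\log N/N}\le\varepsilon .$$
Thus $\mathbb E[\mathrm{err}(h)\mid B]\le\mathrm{opt}+C\varepsilon$ for every balanced $B$.

Since errors lie in $[0,1]$, Markov's inequality shows that $\mathrm{err}(h)$ is at most its conditional mean plus $\varepsilon$ with probability at least $\varepsilon/2$. By Proposition 3.1, each trial therefore has error at most $\mathrm{opt}+C\varepsilon$ with probability at least $c\nu^2\varepsilon$.

Run $J=\lceil C\log(2/\delta)/(\nu^2\varepsilon)\rceil$ independent trials. Select the classifier with the smallest error on $\lceil C\varepsilon^{-2}\log(J/\delta)\rceil$ fresh examples. With probability at least $1-\delta$, its error is at most $\mathrm{opt}+C\varepsilon$. Each training step and each evaluation takes time $\mathrm{poly}(N)$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

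### A.4 The Boundary Case

**Lemma A.5.** Let $v_1,\dots,v_m\in\mathbb R^d$ be unit vectors, and let $\zeta>0$. There are probability measures $Q_1,\dots,Q_m$ on disjoint annuli with the following properties.

1. Under $Q_j$, the direction $X/|X|$ is within $\zeta$ of $v_j$ or $-v_j$ with probability at least $1-\zeta$.
2. The mixture $m^{-1}\sum_jQ_j$ is within $\zeta$ in total variation of a $(-1/d)$-concave density.

*Proof.* Choose a centered ellipsoid $\mathcal E_j$ so elongated along $v_j$ that a uniform point of $\mathcal E_j$ has property 1. Rescale these ellipsoids so that their norms satisfy $\|x\|_{j+1}\ge2\|x\|_j$. Choose $\Lambda\ge2$ with $|x|/\Lambda\le\|x\|_j\le\Lambda|x|$ for all $j$.

For a large parameter $\lambda$, put $R_1=1$ and $R_{j+1}=R_j\exp(\lambda/\operatorname{vol}\mathcal E_j)$. Define
$$q_j(x)=\|x\|_j^{-d}\,\mathbf 1\{R_j<|x|\le R_{j+1}\}.$$
Polar integration gives $\int q_j=d\lambda$. Let $Q_j$ have density $q_j/(d\lambda)$. Its direction has density proportional to $\|\theta\|_j^{-d}$ on the sphere, as does the direction of a uniform point of $\mathcal E_j$. This proves property 1.

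Define the convex function
$$V(x)=\max\Big\{1,\ \max_{j\le m}\big(\|x\|_j-R_j\big)\Big\}\quad\text{for }|x|\le R_{m+1},$$
with $V=\infty$ elsewhere. In the rest of this proof, implicit constants may depend on everything except $\lambda$.

Suppose $2\Lambda R_j\le|x|\le R_{j+1}/\Lambda$. Then $\|x\|_j-R_j\ge\|x\|_j/2$, which is at least $1$ and at least $\|x\|_i$ for every $i<j$. For $i>j$, we have $\|x\|_i\le R_i$. Hence $V(x)=\|x\|_j-R_j$, and
$$|V(x)^{-d}-q_j(x)|=O(R_j|x|^{-d-1}).$$
The integral of this difference over the region is $O(1)$.

The rest of the support is covered by a ball of radius $2\Lambda$ and by $m$ annuli whose outer and inner radii have ratio at most $2\Lambda^2$. Both $V^{-d}$ and $\sum_jq_j$ are $O((1+|x|)^{-d})$, so these regions also contribute $O(1)$. Thus
$$\Big\|V^{-d}-\sum_jq_j\Big\|_{L_1}=O(1),\qquad \int\sum_jq_j=md\lambda .$$
Normalizing and taking $\lambda$ large proves property 2. ∎

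**Proof of Theorem 4.1.** We use the approximation of parities by polynomial threshold functions (Aspnes et al., 1994), which Daniely (2016) also used for halfspace lower bounds.

Let $r=\lfloor c(\log d/\log\log d)^2\rfloor$, so that $(r+1)^{4\sqrt r}\le d$. For $\xi\in\{\pm1\}^r$, let $v_\xi\in\mathbb R^d$ list the multilinear monomials in $\xi$ of degree at most $4\sqrt r$, padded with zeros and normalized.

For $A\subseteq[r]$, the parity $\chi_A(\xi)=\prod_{i\in A}\xi_i$ alternates between consecutive values of $\sum_{i\in A}\xi_i$. Place one root between each two consecutive values in $[-4\sqrt r,4\sqrt r]$. This gives a polynomial of degree at most $4\sqrt r$ that never vanishes on the cube and has the sign of $\chi_A$ whenever the sum is in that range. Let $w_A$ be its coefficient vector. By Hoeffding's inequality,
$$\mathbb P_\xi\big(\operatorname{sign}\langle w_A,v_\xi\rangle\ne\chi_A(\xi)\big)\le2e^{-8}<0.001 .$$

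Apply Lemma A.5 to the vectors $v_\xi$, and call the resulting $(-1/d)$-concave density $\mu$. Let $\xi(x)$ index the annulus containing $x$, with an arbitrary value outside the annuli. Define
$$f_A(x)=\chi_A(\xi(x))\operatorname{sign}\langle v_{\xi(x)},x\rangle .$$
Take $\zeta$ smaller than $0.001$, than $2^{-r-1}$, and than every $|\langle w_A,v_\xi\rangle|/|w_A|$. Then $f_A$ disagrees with the halfspace $\operatorname{sign}\langle w_A,x\rangle$ with $\mu$-probability at most $0.001+2\zeta<0.01$. The $2^r$ functions $f_A$ are orthonormal under the mixture in Lemma A.5. Their Gram matrix under $\mu$ therefore has norm at most $1+2^{r+1}\zeta\le2$.

We finish with the counting argument of Blum et al. (1994). Let $Y=f_A(X)$ for a uniformly random $A$, and put $L=2^{r/4}$. Consider an algorithm that makes at most $L$ queries, each of tolerance at least $1/L$, and fix its randomness.

Write a query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$, and answer it with $\mathbb E_\mu\psi_0$. This answer is valid unless $|\mathbb E_\mu\psi_1f_A|>1/L$. By the Gram matrix bound, that happens for at most $2L^2$ sets $A$. The classifier produced from these answers does not depend on $A$. By the same bound, it has error at most $0.49$ for at most $2/0.02^2=5000$ sets $A$.

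Against an oracle that gives these answers whenever they are valid, the success probability is therefore at most
$$\frac{2L^3+5000}{2^r}<\frac23$$
for large $d$. Since $L=d^{\Omega(\log d/(\log\log d)^2)}$, the theorem follows. ∎
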